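# Counting the typical equilibria of a non-reciprocal quadratic model: exact complexity and the range of replica symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibria of the high-dimensional model of Fournier, Pacco, Ros and Urbani, with a ferromagnetic coupling and quadratic Gaussian forces that are fully non-reciprocal ($\alpha=0$). Their typical number had been predicted with the replica trick, assuming replica symmetry. We prove that the predicted complexity, optimized over the magnetization, is exact wherever it is positive, including where it is strictly smaller than the annealed one. At fixed non-zero magnetization, the sign of the maximum of an explicit function decides whether a positive prediction is exact; the case where this maximum vanishes is left open. Positive predictions are exact at all magnetizations in the shells selected by the stationary mean-field solution in the chaotic phases. In the shell of zero Lagrange multiplier, the prediction is strictly too large on an interval of magnetizations. The results hold for both the spherical and the confined model.

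---

Large systems with random asymmetric couplings can be chaotic [1], and their equations of motion often have exponentially many equilibria. Whether the second fact explains the first is a recurring question [2]. To address it, one needs the equilibria of a *typical* sample. Their growth rate, the quenched complexity, can be smaller than the growth rate of the average number, the annealed complexity.

Annealed complexities are known for several non-gradient systems [3–5]. Rigorous typical counts have been obtained in situations where the two rates agree. Kivimae [6] proved concentration for non-relaxational pure $p$-spin models with $p>9$ and no ferromagnetic term, and matched two moments at exponential order for $p\ge3$. Subag [7] proved concentration for the zeros of random polynomial systems. Where the two rates differ, the formulas for non-gradient systems that we know of come from the replicated Kac-Rice method [8–10]. In particular, Fournier, Pacco, Ros and Urbani [9] computed a Replica Symmetric (RS) complexity and compared it with Dynamical Mean-Field Theory (DMFT). They concluded that the chaotic attractor does not resemble the most numerous equilibria.

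Here we remove both the replica trick and the RS assumption from that calculation, for the quadratic model at $\alpha=0$. We prove the positive parts of the complexity curves of [9] and identify the magnetization of the typical equilibria. We also determine where the RS formula at fixed magnetization is correct, up to a boundary case, and show that it sometimes fails. The proofs are in the Supplemental Material (SM).

**The model.** At $\alpha=0$ the dynamics of [9] reads
$$\partial_tX_i=-\lambda_0X_i+f^d_i(X)+\frac{J_0}N\sum_jX_j ,$$
where the $f_i^d$ are independent centered Gaussian fields with covariance $2g^2(X\cdot Y/N)^2$. Put $q=|X|^2/N$. In the confined model $\lambda_0=q-\gamma$ with $\gamma>0$. In the spherical model $\lambda_0$ is the multiplier that enforces $q=1$.

We rescale $X=\sqrt{Nq}\,x$ and $(\lambda,J)=(\lambda_0,J_0)/(g\sqrt{2q})$, and set $u=(1,\dots,1)/\sqrt N$. The non-zero equilibria become the solutions $(x,\lambda)\in\mathbb S^{N-1}\times\mathbb R$ of
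$$G(x,\lambda):=f(x)-\lambda x+J\,(x\cdot u)\,u=0,\qquad \mathbb E f_i(x)f_j(y)=\frac{\delta_{ij}}N(x\cdot y)^2. \tag{1}$$
In the spherical model $J$ is constant. In the confined model $q\mapsto\lambda$ is a diffeomorphism of $(0,\infty)$ onto $\mathbb R$, so $J$ is a smooth function of $\lambda$. We allow any smooth function $J(\lambda)$.

We call $m=x\cdot u$ the magnetization, and a level set of $\lambda$ a shell. Throughout, $\lambda^2<2$; outside this range the annealed formula of [9] is nowhere positive. We write
$$b=2J\lambda-J^2=\lambda^2-(\lambda-J)^2<2 .$$

**Topological complexity.** Let $\mathcal N(U)$ count the solutions of (1) with $(x\cdot u,\lambda)\in U$. "With high probability" (whp) means with probability tending to one as $N\to\infty$. Define
$$\Sigma^+(m,\lambda)=\inf\{s:\ \mathcal N(U)\le e^{Ns}\text{ whp for some neighborhood }U\text{ of }(m,\lambda)\},$$
$$\Sigma^-(m,\lambda)=\sup\{s:\ \mathcal N(U)\ge e^{Ns}\text{ whp for every neighborhood }U\text{ of }(m,\lambda)\}.$$
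When they coincide, their common value is the quenched complexity $\Sigma(m,\lambda)$.

In our units the RS functional of [9], at overlap $r$, is
$$S(r)=\frac12\left[\log\frac2{1+r}+\frac{\lambda^2}2+\frac{r-m^2}{1-r}-\frac{r^2+\lambda^2-bm^2}{1-r^2}+\frac{\lambda^2r^2}{(1-r)(1+r)^2}\right], \tag{2}$$
and we put $\Sigma_{\rm RS}(m,\lambda)=\inf_{0\le r<1}S(r)$. If $m\neq0$ and $\Sigma_{\rm RS}>0$, the infimum is attained at a stationary point (Lemma 1). To each $r$ we associate
$$\eta=\frac{1-r}{1+r},\qquad \ell=\frac{\lambda^2}{1+r},\qquad B=\frac{(1-2\ell)r^2+\lambda^2r-bm^2}{(1+r)^2},$$
$$W(t)=B+(\ell-1)\eta\left(1-\frac{\eta}{1+\eta t}\right)-\eta^2\int_0^1\frac{w\,dw}{(1+\eta tw)^2},\qquad 0\le t\le1. \tag{3}$$

**Theorem 1.** *Let $\lambda^2<2$ and $|m|<1$.*

1. *$\Sigma^+(m,\lambda)\le\Sigma_{\rm RS}(m,\lambda)$.*
2. *Let $m\ne0$ and let $r\in(0,1)$ be a stationary point of $S$. If $\max W<0$, then $\Sigma(m,\lambda)=S(r)=\Sigma_{\rm RS}(m,\lambda)>0$. If $\max W>0$, then $\Sigma^+(m,\lambda)<S(r)$.*
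3. *If $\Sigma_{\rm RS}(m,\lambda)>0$, and either $\lambda^2\ge2/3$ or $m=0$, then $\Sigma(m,\lambda)=\Sigma_{\rm RS}(m,\lambda)$.*
4. *At $\lambda=0$, for every $J$, there is an interval of magnetizations on which $\Sigma_{\rm RS}>0$ and $\Sigma^+<\Sigma_{\rm RS}$.*

The failure in the last item does not affect the most numerous equilibria of a shell. For $b\le1$ set $m_*=0$ and $\Sigma_*=\frac12\log2-\frac14\lambda^2$. For $b>1$ set
$$\Sigma_*=\frac12\left[\log\frac2b+b-1-\frac{\lambda^2}2\right]-\frac{(b-1)^3(\lambda-J)^2}{2b^2(2-b)},\qquad m_*^2=\frac{b-1}b-\frac{(b-1)^2(4-b)(\lambda-J)^2}{b^2(2-b)}. \tag{4}$$

**Theorem 2.** *Let $\lambda^2<2$ and $U_\delta=[-1,1]\times(\lambda-\delta,\lambda+\delta)$. If $\Sigma_*<0$, then $\mathcal N(U_\delta)=0$ whp for small $\delta$. If $\Sigma_*>0$, then for every $\varepsilon>0$ and all small enough $\delta$, whp*
$$\left|N^{-1}\log\mathcal N(U_\delta)-\Sigma_*\right|<\varepsilon ,$$
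*and all but an exponentially small fraction of these equilibria have magnetization within $\varepsilon$ of $\pm m_*$.*

These are the paramagnetic and ferromagnetic branches predicted in [9]. The first term of $\Sigma_*$ in (4) is the annealed complexity. Thus, when $b>1$ and $\lambda\ne J$, the typical number is exponentially smaller than the average.

**Comparing dynamics and complexity.** We take the stationary DMFT solution from [9]; we do not prove that the dynamics converges to it. In our units it has $\lambda^2=2/3$ and $m=0$ in the paramagnetic chaotic phase. In the ferromagnetic chaotic phase it has
$$\lambda=J,\qquad \frac23<J^2<2,\qquad m_\infty^2=1-\frac1{J^2}+\frac{3(2-J^2)^2}{16J^2}. \tag{5}$$
The condition $\lambda^2\ge2/3$ of Theorem 1 therefore covers every shell that this solution selects in either chaotic phase.

**Corollary 3.** *For the parameters (5), $m_\infty^2>m_*^2$ and $0<\Sigma(m_\infty,\lambda)<\Sigma_*$.*

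Throughout the ferromagnetic chaotic phase, a typical sample has exponentially many equilibria with the DMFT order parameters. They are nevertheless an exponentially small fraction of the equilibria in their own shell.

**Method.** We first compute the volume of approximate solutions of (1). The upper bound uses an interpolation in the manner of Guerra [11], whose error term has no evident sign here. Following Mourrat [12], we optimize over auxiliary fields, which enforces Ghirlanda-Guerra identities [13] at the optimum. Their lowest order, combined with positivity, fixes the sign. Related non-convex free energies have recently been treated for perceptrons [14]; we do not use those results.

For the lower bound we restrict to a band, as in Subag's TAP approach [15], and build its center by an iteration of Bolthausen's type [16]. Inside the band we apply the upper bound around a planted point, an idea taken from Huang and Sellke [17]. Finally, we pass from approximate to exact solutions one equation at a time. This is modeled on Talagrand's addition of perceptron constraints [18], with the required lower tail supplied by analyticity.

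**Conclusions.** For the fully non-reciprocal quadratic model, the static side of the comparison in [9] holds without a replica assumption, although the RS formula is not exact everywhere. We have not determined the complexity when $\max W>0$, nor treated the case $\max W=0$ or partially reciprocal forces ($\alpha>0$).

---

# Supplemental Material

Sec. I fixes conventions and collects properties of the RS functional. Secs. II and III bound the volume of approximate equilibria from above and below. Sec. IV converts these bounds into counts of exact equilibria. Sec. V proves the statements of the main text.

## I. Conventions and the replica symmetric functional

Let $\varphi_\sigma$ be the centered normal density with variance $\sigma^2$. On $\mathbb S^{N-1}$, $dx$ is the uniform measure of total mass $(2\pi e)^{N/2}$. This is $e^{o(N)}N^{N/2}$ times surface measure. The volume of approximate equilibria is
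$$Z_\sigma(U)=\int_{(x\cdot u,\lambda)\in U}\prod_{i=1}^N\varphi_\sigma\big(\sqrt N G_i(x,\lambda)\big)\,dx\,d\lambda .$$

Write $\sqrt Nf_i(x)=\sum_{jk}T_{ijk}x_jx_k$, with $T$ a standard Gaussian tensor. By a net argument, the supremum of $|T(w,x,y)|/\sqrt N$ over unit vectors is bounded whp and has bounded moments. The same holds for Gaussian matrices and vectors. Hence, at fixed $\sigma$, $N^{-1}$ times the logarithm of such an integrand is whp Lipschitz in the point and in the parameters, uniformly in $N$.

We refer to this as *continuity*. It lets us perturb parameters, change the dimension by $O(1)$, and replace an integral over boundedly many overlaps by a maximum over a finite net.

We use the notation
$$\Gamma=(\lambda-J)m,\qquad \Theta=\tfrac12\log2+\tfrac14\lambda^2-\tfrac12,\qquad \nu(t)=(1-\eta)t+\eta t^2 .$$
The assumption $\lambda^2<2$ is equivalent to $\ell<1+\eta$. Since $1-\nu=(1-t)(1+\eta t)$, definition (3) gives
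$$t^2W(t)=\log\frac{1-t}{1-\nu}+t-\nu+\ell\,\frac{\nu(t-\nu)}{1-\nu}+Bt^2. \tag{S-1}$$
Differentiating (2) gives
$$2(1-r)^2S'(r)=r-m^2-2rB-\frac{\lambda^2r^2}{(1+r)^2}, \tag{S-2}$$
$$2S(r)-2(1-r)S'(r)=\log(1+\eta)-\frac{\ell\eta}{1+\eta}-B=-W(1). \tag{S-3}$$

**Lemma 1.** *Let $\bar m^2=(2-\lambda^2)/(4-2b)$, and assume $m\neq0$ in (a)–(c).*

*(a) $S'<0$ on $[0,m^2]$.*

*(b) $\Sigma_{\rm RS}$ is attained at a stationary point if $m^2<\bar m^2$. It is finite and negative if $m^2=\bar m^2$, and equals $-\infty$ if $m^2>\bar m^2$.*

*(c) At a stationary point $r$ we have $B\ge0$, and $(r,B)$ is a fixed point of*
$$\Psi(\rho,\beta)=\left(m^2+\frac{\lambda^2\rho^2}{(1+r)^2}+2\rho\beta,\ \ \frac{\Gamma^2+(\ell-1)^2\rho^2+2\lambda^2\rho\beta}{(1+r)^2}\right).$$

*(d) If $\lambda^2\ge2/3$, then $W$ is non-decreasing for every $r\in[0,1)$.*

*Proof.* (a) We have $(1+r)^2B=(1-2\ell)r^2+\lambda^2(r-m^2)+\Gamma^2$. So (S-2) equals
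$$(r-m^2)\left(1-\frac{2r\lambda^2}{(1+r)^2}\right)-\frac{2r\Gamma^2+r^2[2r+\ell(1-3r)]}{(1+r)^2}.$$
Here $2r\lambda^2<(1+r)^2$. For $r>0$ the square bracket is positive at $\ell=0$ and at $\ell=2/(1+r)$, hence in between.

(b) As $r\to1$, $2(1-r)S(r)\to(2-b)(\bar m^2-m^2)/2$. With (a), this settles the cases $m^2\ne\bar m^2$. If $m^2=\bar m^2$, then $S$ is analytic at $1$, and (S-3) gives $2S(1)=-(1-bm^2)/4$. This is negative because $\bar m^2\le1/2$.

(c) The first component is (S-2). Inserting it in the expression for $B$ in (a) gives the second. The second implies $B\ge0$, because $2r\lambda^2<(1+r)^2$.

(d) With $v=\eta t$, the derivative $W'(t)$ has the sign of $\ell-1+I$, where
$$I=\int_0^1\frac{2w^2(1+v)^2}{(1+vw)^3}\,dw=\int_0^1\frac{2y^2\,dy}{1+v(1-y)}\ge\frac23-\frac v6 .$$
We substituted $y=w(1+v)/(1+vw)$. Finally, $\ell=\lambda^2(1+\eta)/2\ge(1+\eta)/3$. ∎

## II. Upper bound on the volume of approximate equilibria

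### A. A broader family of systems

A *system* consists of independent centered Gaussian fields $F_1,\dots,F_{N+d}$ on $\mathbb S^{N-1}$, with $d$ fixed, and of targets $\theta_i(y)$. The covariances $\xi_i(y\cdot y')$ are polynomials of degree at most two with non-negative coefficients. The *regular* rows $i\le N$ have $\xi_i=\xi$ and $\theta_i=\sqrt N\Lambda y_i$. The *special* rows $i>N$ have constant targets $\theta_i=\sqrt N\Gamma_i$. For fixed $\sigma>0$ put
$$Z=\int\prod_i\varphi_\sigma\big(F_i(y)-\theta_i(y)\big)\,dy .$$

**Lemma 2.** *For every $\varepsilon>0$ there is $c>0$ such that $\mathbb P(|\log Z-\mathbb E\log Z|>\varepsilon N)\le e^{-cN}$ for large $N$.*

*Proof.* Let $H$ be minus the logarithm of the uniform average of $e^{-|F-\theta|^2/2\sigma^2}$. Relative entropy is non-negative, so the Gibbs average of $|F-\theta|^2/2\sigma^2$ is at most $H$. The gradient of $H$ in the standard Gaussian coefficients therefore has norm at most $C\sqrt H$. Thus $\sqrt H$ is Lipschitz. Also $\mathbb EH\le CN$ by Jensen's inequality. Gaussian concentration concludes. ∎

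For $0\le r_0\le r_1<1$ and $0<\omega<1$ set
$$\chi=1-r_1+\omega(r_1-r_0),\quad \Delta_i=\xi_i(r_1)-\xi_i(r_0),\quad D_i=\sigma^2+\xi_i(1)-\xi_i(r_1),\quad \bar D_i=D_i+\omega\Delta_i .$$
We omit the index for regular rows.

**Proposition 3.** *$\limsup N^{-1}\mathbb E\log Z\le P$, where*
$$\begin{aligned}2P={}&1+\log\frac{1-r_1}D+\frac1\omega\log\frac{\chi D}{(1-r_1)\bar D}+\frac{r_0}\chi-\frac{\xi(r_0)+\Lambda^2}{\bar D}\\&+\frac{\Lambda^2\chi\,\xi(r_0)}{\bar D^2}+\frac{\Lambda^2(1-\omega)(1-r_1)\Delta}{D\bar D}-\sum_{i>N}\frac{\Gamma_i^2}{\bar D_i}.\end{aligned} \tag{S-4}$$

### B. Proof of Proposition 3

*The interpolation.* Take independent centered Gaussians $z_i^0,z_i^1$ with variances $\xi_i(r_0),\Delta_i$, and standard Gaussian vectors $h^0,h^1\in\mathbb R^N$. For $s\in[0,1]$ and $\beta_0,\beta_1>0$ put $\sigma_i^2=s\sigma^2+(1-s)D_i$ and
$$Z_{s,\beta}=\int\prod_i\varphi_{\sigma_i}\Big(\sqrt sF_i(y)+\sqrt{1-s}\,(z_i^0+z_i^1)-\theta_i(y)\Big)e^{\sqrt N(\beta_0h^0+\beta_1h^1)\cdot y}\,dy .$$
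Call $(z^1,h^1)$ a *state*, and let $\mathbb E_1$ average over it. Call $(F,z^0,h^0)$ the *outer disorder*. Define
$$\hat A(s,\beta)=(N\omega)^{-1}\log\mathbb E_1Z_{s,\beta}^\omega,\qquad A=\mathbb E\hat A .$$

Given the outer disorder, states are sampled with density $Z_{s,\beta}^\omega/\mathbb E_1Z_{s,\beta}^\omega$. Replicas $y^l$ are then sampled from the Gibbs measure of their state. Let $\langle\cdot\rangle_1$ be the total expectation when all replicas share one state. Let $\langle\cdot\rangle_0$ be the total expectation when their states are sampled independently. Put $R_{ll'}=y^l\cdot y^{l'}$ and $\rho_j=\langle R_{12}\rangle_j\in[0,1]$.

Let $v_i$ be $(\log\varphi_{\sigma_i})'$ evaluated at the argument above. The total variance of each row, including $\sigma_i^2$, does not depend on $s$. The one-replica terms therefore cancel in Gaussian integration by parts, leaving
$$\partial_sA=-\frac1{2N}\sum_i\Big[(1-\omega)\big\langle(\xi_i(R_{12})-\xi_i(r_1))v_i^1v_i^2\big\rangle_1+\omega\big\langle(\xi_i(R_{12})-\xi_i(r_0))v_i^1v_i^2\big\rangle_0\Big]. \tag{S-5}$$

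For bounded $\beta$, Jensen's inequality bounds the density of the state by
$$\exp C\big(N+\sup|F|^2+|z^0|^2+\sqrt N|h^0|+\sqrt N|h^1|\big).$$
Hence $|v|^2/N$ and $|h^j|^2/N$ have bounded moments under both brackets. The Gaussian Poincaré inequality then gives $\operatorname{Var}\hat A\le C/N$.

*Optimizing the fields.* Fix $0<\iota<1$, put $\chi_1=\chi+\omega r_0=1-(1-\omega)r_1$, and consider
$$\Phi(s,\beta)=A(s,\beta)-\tfrac12(\chi\beta_0^2+\chi_1\beta_1^2)+\iota\log(\beta_0\beta_1).$$
We have $-C\le A\le C+\beta_0+\beta_1+\omega\beta_1^2/2$ and $\chi_1>\omega$. So $\Phi(s,\cdot)$ attains its maximum, in a bounded set independent of $N,s,\iota$.

Integration by parts gives $\partial_{\beta_1}A=\beta_1(1-(1-\omega)\rho_1)$ and $\partial_{\beta_0}A=\beta_0(1-(1-\omega)\rho_1-\omega\rho_0)$. At a maximizer, therefore,
$$(1-\omega)(\rho_1-r_1)=\frac\iota{\beta_1^2},\qquad(1-\omega)(\rho_1-r_1)+\omega(\rho_0-r_0)=\frac\iota{\beta_0^2}. \tag{S-6}$$
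In particular $\beta_j\ge\sqrt\iota$. We now work at a maximizer. All errors below are uniform in $s$ at fixed $\iota$.

Put $X_j=h^j\cdot y^1/\sqrt N$. By maximality, at a small displacement $\delta$ of $\beta_j$, $A$ exceeds its tangent line by at most $C\delta^2$. Thus $\partial^2_{\beta_j}A\le C$. On the other hand, $\partial^2_{\beta_j}\hat A$ is at least $N\omega$ times the variance of $X_j$ given the outer disorder. Convexity of $\hat A$ also gives
$$\|\partial_{\beta_j}\hat A-\partial_{\beta_j}A\|_2\le C\delta+C/(\delta\sqrt N).$$
Since $\partial_{\beta_j}\hat A$ is the conditional mean of $X_j$, the choice $\delta=N^{-1/4}$ shows that the total variance of $X_j$ tends to zero.

*Overlap identities.* Let $K$ be a function of $n$ replicas and of their vectors $v$, with bounded moments. Put $\omega_1=\omega$ and $\omega_0=0$. We claim that for $j=0,1$,
$$(n-\omega_j)\langle KR_{1,n+1}\rangle_j=(1-\omega_j)\rho_j\langle K\rangle_j+\sum_{l=2}^n\langle KR_{1l}\rangle_j+o(1). \tag{S-7}$$
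For $j=1$ this follows from the concentration of $X_1$ and the identity
$$\langle KX_1\rangle_1=\beta_1\Big\langle K\Big(\sum_{l\le n}R_{1l}-(n-\omega)R_{1,n+1}\Big)\Big\rangle_1 .$$
For $j=0$, let $l'$ denote a second replica in the state of replica $l$. Integrating by parts in $h^0$ and in the field $h^1$ of the first state,
$$\Big\langle K\Big(\frac{X_0}{\beta_0}-\frac{X_1}{\beta_1}\Big)\Big\rangle_0=\Big\langle K\Big(\sum_{l=2}^n\big(R_{1l}-(1-\omega)R_{1l'}\big)-n\omega R_{1,n+1}\Big)\Big\rangle_0 .$$
It remains to replace $R_{1l'}$ by $R_{1l}$. Fix the outer disorder and a unit vector $w$. The Fisher information of the law of the state, in the direction $w$ of $h^1$, equals $1-\omega N\beta_1^2V_w$. Here $V_w$ is the Gibbs variance of $w\cdot y$, averaged over states. Fisher information is non-negative, so taking $w=y^1$ gives $\langle(R_{1l}-R_{1l'})^2\rangle_0\le2/(\omega N\iota)$. This proves (S-7).

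*The sign of the derivative.* Let $K=K_{12}$ be a positive semidefinite kernel. Its product with the centered overlap is again positive semidefinite, so
$$\langle K(R_{12}-R_{13}-R_{23}+R_{34})\rangle_j\ge0 .$$
Put $c=\langle KR_{12}\rangle_j-\rho_j\langle K\rangle_j$. By (S-7) with $n=2$ and $n=3$, up to $o(1)$,
$$\langle KR_{13}\rangle_j=\rho_j\langle K\rangle_j+\frac c{2-\omega_j},\qquad\langle KR_{34}\rangle_j=\rho_j\langle K\rangle_j+\frac{2c}{(2-\omega_j)(3-\omega_j)} .$$
The inequality becomes $c(1-\omega_j)/(3-\omega_j)\ge-o(1)$. Applying it to both $K$ and $KR_{12}$ yields
$$\langle\xi_i(R_{12})K\rangle_j\ge\xi_i(\rho_j)\langle K\rangle_j-o(1).$$

Take $K=N^{-1}\sum v_i^1v_i^2$, summed over the regular rows or over one special row. By Jensen's inequality, $\langle K\rangle_1\ge\langle K\rangle_0\ge0$. Convexity of $\xi_i$ and (S-6) then give
$$(1-\omega)\big(\xi_i(\rho_1)-\xi_i(r_1)\big)\langle K\rangle_1+\omega\big(\xi_i(\rho_0)-\xi_i(r_0)\big)\langle K\rangle_0\ \ge\ \xi_i'(r_0)\langle K\rangle_0\frac\iota{\beta_0^2}\ \ge\ 0 .$$
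So (S-5) is at most $o(1)$ at every maximizer. The function $\max_\beta\Phi(s,\beta)$ is Lipschitz in $s$, and its derivative is almost everywhere $\partial_sA$ at a maximizer. Hence
$$\max\Phi(1,\cdot)\le\max\Phi(0,\cdot)+o(1).$$

*The endpoints.* The function $A(1,\cdot)$ is convex and even. Taking $\beta_0=\beta_1=\sqrt\iota$ gives $\max\Phi(1,\cdot)\ge N^{-1}\mathbb E\log Z-\iota+\iota\log\iota$.

At $s=0$ the integrand depends on $y$ only through $e^{\sqrt Nk\cdot y}$, with $k=\Lambda(z^0+z^1)/D+\beta_0h^0+\beta_1h^1$. Compare with a Gaussian vector of covariance $\mu^{-1}I$, restricted to norm at least $\sqrt N$. This bounds the uniform average of $e^{\sqrt Nk\cdot y}$ by
$$\exp\Big(\frac{|k|^2}{2\mu}+\frac N2(\mu-1-\log\mu)+o(N)\Big),$$
locally uniformly in $\mu>0$. Choose $\mu=\mu_0+\omega\beta_1^2$ with $\mu_0=1/\chi+\Lambda^2(1/D-1/\bar D)$. The Gaussian integrals over $h^1$ and then $z^1$ factorize over coordinates, and give
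$$\begin{aligned}2A(0,\beta)\le{}&-\log D-\frac{\Lambda^2}D+\mu+\frac{1-\omega}\omega\log\mu+\frac1\omega\log\frac{\chi D}{\bar D}-\frac{\xi(r_0)}{\bar D}\\&+\chi\Big(\frac{\Lambda^2\xi(r_0)}{\bar D^2}+\beta_0^2\Big)-\sum_{i>N}\frac{\Gamma_i^2}{\bar D_i}+o(1).\end{aligned}$$
Subtract $\chi\beta_0^2+\chi_1(\mu-\mu_0)/\omega$. Then $\beta_0$ disappears, and the dependence on $\mu$ is $\frac{1-\omega}\omega(\log\mu-(1-r_1)\mu)$. This is largest at $\mu=1/(1-r_1)$, where the whole expression equals (S-4). Thus $\max\Phi(0,\cdot)\le P+C\iota+o(1)$. Letting $\iota\to0$ concludes. ∎

### C. Application to the model

Write $x=mu+\sqrt{1-m^2}\,y$ with $y\perp u$, and expand $G$ in an orthonormal basis containing $u$. We obtain a system with $\xi_i(R)=(m^2+(1-m^2)R)^2$, $\Lambda=\lambda\sqrt{1-m^2}$, and one special row with target $\Gamma$. The slice contributes a volume factor $(1-m^2)^{N/2}$.

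For $r\in[m^2,1)$ and $t\in[0,1)$, choose $r_0=(r-m^2)/(1-m^2)$ and $r_1=r_0+(1-r_0)t$. Let $S(r,t,\omega)$ be the value of $P+\frac12\log(1-m^2)+\Theta$ at $\sigma=0$. Explicitly,
$$\begin{aligned}2S(r,t,\omega)={}&\log\frac{2(1-r)(1-t)}{D}+\frac{\lambda^2}2+\frac1\omega\log\frac{\bar\chi D}{(1-r)(1-t)\bar D}+\frac{r-m^2}{\bar\chi}\\&-\frac{r^2+\lambda^2-bm^2}{\bar D}+\frac{\lambda^2\bar\chi r^2}{\bar D^2}+\frac{\lambda^2(1-\omega)(1-r)(1-t)\nu}{(1-\nu)\bar D},\end{aligned}$$
with $\bar\chi=(1-r)(1-t+\omega t)$, $D=(1-r^2)(1-\nu)$ and $\bar D=(1-r^2)(1-\nu+\omega\nu)$.

By Proposition 3, Lemma 2 and continuity, for every $\varepsilon>0$, all small $\sigma$, and then all small neighborhoods $U$ of $(m,\lambda)$,
$$Z_\sigma(U)\le e^{N(S(r,t,\omega)-\Theta+\varepsilon)}\quad\text{whp}. \tag{S-8}$$
The same holds with $f$ replaced by $\sqrt{1-\sigma^2}f$.

Both $S(r,0,\omega)$ and $S(r,t,1)$ equal $S(r)$. Differentiating at $\omega=1$ and using the definition of $B$,
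$$2\partial_\omega S=\log\frac{1-t}{1-\nu}+t-\nu-t\Big(\frac{r-m^2}{1-r}-\frac{\ell r^2}{1-r^2}\Big)+\nu\Big(\frac B\eta+\ell\Big)-\ell\nu\frac{1-t}{1-\nu}.$$
At a stationary point, (S-2) says that the first parenthesis equals $(1-\eta)B/\eta$. Comparing with (S-1),
$$2\,\partial_\omega S(r,t,\omega)\big|_{\omega=1}=t^2W(t). \tag{S-9}$$

## III. Lower bound on the volume of approximate equilibria

In this section $m\ne0$, $r$ is a stationary point of $S$, and $\max W<0$.

### A. The system in a band

**Lemma 4.** *Consider the system with $\xi=(1-r^2)\nu$, $\Lambda=\lambda\sqrt{1-r}$, and one special row with covariance $(1-r)^2t^2$ and $\Gamma_{N+1}=(1-r)\sqrt B$. For all small $\sigma$, $N^{-1}\log(Z/\mathbb EZ)\to0$ in probability.*

*Proof.* Let $\mathbb P^*$ have density $Z/\mathbb EZ$. The mean of the integrand does not depend on $y$. So $\mathbb P^*$ is obtained by choosing $y^*$ uniformly and conditioning on $F(y^*)+\sigma\zeta=\theta(y^*)$, with $\zeta$ an independent standard Gaussian vector. Put
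$$\bar\nu=\frac\xi{\xi(1)+\sigma^2},\qquad\bar\ell=\frac{\Lambda^2}{\xi(1)+\sigma^2},\qquad c=\frac{(1-r)^2}{(1-r)^2+\sigma^2}.$$

Under $\mathbb P^*$, the slice $y\cdot y^*=t$ carries a system with covariances
$$\xi_i\big(t^2+(1-t^2)R\big)-\frac{\xi_i(t)^2}{\xi_i(1)+\sigma^2}.$$
Their coefficients are non-negative, since $\xi_i(t)^2\le\xi_i(1)\xi_i(t^2)$. The regular rows have slope $\Lambda\sqrt{1-t^2}$. There are two special rows, with targets $\Lambda(t-\bar\nu(t))$ and $\Gamma_{N+1}(1-ct^2)$.

Apply Proposition 3 with $r_0=r_1=|t|/(1+|t|)$, and Lemma 2. The contribution of the slice is whp at most $e^{NV(t)/2+o(N)}\mathbb EZ$, where
$$V(t)=\log\frac{1-|t|}{E}+|t|-\frac{H+\bar\ell(1-t^2)+\bar\ell(t-\bar\nu(t))^2}E+\frac{\bar\ell(1-|t|)H}{E^2}+\bar\ell+c^2Bt^2,$$
with $E=1-\bar\nu(|t|)$ and $H=\bar\nu(|t|)-\bar\nu(t)^2$. We show that $V\le0$ for small $\sigma$.

For $t\ge0$, $V$ simplifies to (S-1) with $(\bar\nu,\bar\ell,c^2B)$ in place of $(\nu,\ell,B)$. It vanishes to second order at $0$. Hence $V(t)/t^2\to W(t)$ uniformly on $(0,\frac12]$ as $\sigma\to0$.

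On $[\frac12,1)$, write $V=\log p+\bar\ell\bar\nu(1-p)+t-\bar\nu+c^2Bt^2$, where $p=(1-t)/(1-\bar\nu)\le1/(1+\eta t)$. This expression increases with $p$ on that range, because $\bar\ell\bar\nu\le(1+\eta)t\le1+\eta t$. Thus $V\le t^2W+O(\sigma^2)<0$.

For negative overlaps, write $\bar\nu(t)=c_1t+c_2t^2$. For $t>0$,
$$V(-t)-V(t)=\frac{4c_2t^3}E\Big[-c_1+\bar\ell c_1\frac{1-t}E-\bar\ell(1-c_1)\Big].$$
The bracket is at most $\bar\ell(2c_1-1)-c_1$, which is non-positive if $c_1\le\frac12$. Otherwise, $\bar\ell\le1+\eta\le2-c_1$ bounds it by $-2(1-c_1)^2$.

The slices near $t=\pm1$ have negligible volume. By continuity, $\mathbb P^*(Z\le e^{\varepsilon N}\mathbb EZ)\to1$ for every $\varepsilon>0$. Also $\mathbb P^*(Z<\mathbb EZ/2)\le1/2$. Therefore $\mathbb P(Z\ge\mathbb EZ/2)\ge e^{-\varepsilon N}(1/2-o(1))$. Lemma 2 and Jensen's inequality conclude. ∎

### B. The center of the band

**Lemma 5.** *For every $\varepsilon>0$ there are a random subspace $\mathcal V$ of bounded dimension and a random vector $a$ with the following properties.*

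- *$u,a,f(a)\in\mathcal V$, $a\cdot u=m$, and $\big||a|^2-r\big|<\varepsilon$.*
- *Whp, $|\lambda a-Jmu-f(a)|$ is within $\varepsilon$ of $(1-r)\sqrt B$.*
- *Given $a$, $\mathcal V$ and the components of $T$ with at least two indices in $\mathcal V$, the other components are independent standard Gaussians.*

*Proof.* Set $(r_0,B_0)=(0,0)$ and $(r_{k+1},B_{k+1})=\Psi(r_k,B_k)$. This sequence is non-decreasing and stays below $(r,B)$. The Jacobian $M$ of $\Psi$ at $(r,B)$ has non-negative entries, and
$$M_{22}=\ell(1-\eta)<1,\qquad\det(I-M)=\eta^2-2(\ell-1)\eta(1-\eta)-2B=-2W(0)>0 .$$
Its spectral radius is therefore less than one. The derivatives of $\Psi$ are non-decreasing, so the gap to $(r,B)$ at step $k+1$ is at most $M$ times the gap at step $k$. Hence $(r_k,B_k)\to(r,B)$.

Put $\alpha_k^2=r_k^2-r_{k-1}^2$ and $\beta_k^2=2(r_kB_k-r_{k-1}B_{k-1})$. We construct orthonormal vectors $u,p_1,q_1,p_2,q_2,\dots$, and let $\mathcal V_k$ be the span of the first $2k+1$. Set $a_0=c_0=0$ and
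$$z_k=\sum_{j\le k}\alpha_jp_j,\quad h_k=\sum_{j\le k}\beta_jq_j,\quad a_{k+1}=mu+\frac{\lambda z_k}{1+r}+h_k,\quad c_{k+1}=\frac{\Gamma u+(\ell-1)z_k+\lambda h_k}{1+r}.$$
Then $a_k,c_k\in\mathcal V_{k-1}$, $a_j\cdot a_k=r_{j\wedge k}$ and $c_j\cdot c_k=B_{j\wedge k}$. Moreover,
$$\lambda a_{k+1}-Jmu-z_k=(1+r)c_{k+1}. \tag{S-10}$$

At step $k$, let $P_k$ and $Q_k$ be the projections on $\mathcal V_{k-1}^\perp$ of
$$f(a_k)-f(a_{k-1})\qquad\text{and}\qquad Df(a_k)^{\mathsf T}c_k-Df(a_{k-1})^{\mathsf T}c_{k-1}.$$
Obtain $p_k,q_k$ from them by Gram-Schmidt, completing by any measurable rule if one of them vanishes. This step reveals $T$ on the tensors
$$w\otimes(a_k^{\otimes2}-a_{k-1}^{\otimes2}),\qquad c_k\otimes(a_k\otimes w+w\otimes a_k)-c_{k-1}\otimes(a_{k-1}\otimes w+w\otimes a_{k-1}),$$
for $w\perp\mathcal V_{k-1}$. By the inner products above, these two families are orthogonal to each other and to all earlier ones. Their norms are $\alpha_k|w|$ and $\beta_k|w|$. Given the past, $P_k$ and $Q_k$ are thus independent isotropic Gaussian vectors in $\mathcal V_{k-1}^\perp$. It follows that $P_k=\alpha_kp_k+o(1)$ and $Q_k=\beta_kq_k+o(1)$ in probability.

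Stop after $K$ steps and take $a=a_{K+1}$. Projecting $w\otimes a\otimes a$ on the revealed tensors, the conditional mean of $f(a)$ is
$$\sum_{k\le K}P_k+2\sum_{k\le K}\frac{a\cdot Q_k}{\beta_k^2}(r_kc_k-r_{k-1}c_{k-1})=z_K+2r_Kc_K+o(1).$$
Terms with $\beta_k=0$ are omitted; for them $r_kc_k=r_{k-1}c_{k-1}$. The remainder has squared norm $r_{K+1}^2-r_K^2+o(1)$. By (S-10), $\lambda a-Jmu-f(a)$ is therefore arbitrarily close to $(1-r)c_{K+1}$ for large $K$.

Finally, reveal $f(a)$ and let $\mathcal V$ be spanned by $\mathcal V_K$ and $f(a)$. Each revealed family was determined by the earlier ones, and consists of tensors with at least two indices in $\mathcal V$. The last property follows by successive Gaussian conditioning. ∎

### C. The resulting bound

**Proposition 6.** *For every $\varepsilon>0$, all small $\sigma$, and every neighborhood $U$ of $(m,\lambda)$, whp $Z_\sigma(U)\ge e^{N(S(r)-\Theta-\varepsilon)}$.*

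*Proof.* Enlarge $\mathcal V$ to $\mathcal V'$ by adding all contractions of $T$ with two vectors of $\mathcal V$. The dimension stays bounded. Restrict to $x=a+\sqrt{1-|a|^2}\,y$, with $y$ a unit vector orthogonal to $\mathcal V'$. By continuity, this contributes a volume factor $(1-|a|^2)^{N/2}e^{o(N)}$.

Condition as in Lemma 5. Up to an arbitrarily small change of parameters, the rows of $G$ are of three kinds.

- The rows in $\mathcal V'^\perp$ are the regular rows of Lemma 4, because $f(a)\in\mathcal V$.
- The rows in $\mathcal V$ have no term linear in $y$, by the choice of $\mathcal V'$. After a rotation, one of them is the special row of Lemma 4, and the others have zero target.
- The rows in $\mathcal V'\cap\mathcal V^\perp$ are centered and have zero target.

There are boundedly many rows with zero target. By Jensen's inequality given the other rows, they lower the logarithm by $O(1)$ in probability. In Lemma 4, the limit of $2N^{-1}\log\mathbb EZ$ tends to $1-\log(1-r^2)-\ell-B$ as $\sigma\to0$. Adding $\log(1-r)$ gives $2(S(r)-\Theta)$, by (S-3). ∎

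## IV. From approximate to exact equilibria

### A. The determinant of the Jacobian

For $\kappa>0$ let $\mathcal L_\kappa(A)=(2N)^{-1}\log\det(AA^{\mathsf T}+\kappa^2)$. This function is $(\kappa\sqrt N)^{-1}$-Lipschitz in Hilbert-Schmidt norm. For bounded matrices, it changes by $o(1)$ under a modification of bounded rank, or on deleting a row and a column.

We use the following form of the circular law [19]. If $Y$ has independent centered Gaussian entries of variance $1/N$, the singular value distribution of $\sqrt2Y-\lambda$ converges to a compactly supported law. For $\lambda^2<2$, the integral of $\log$ against this law is $\Theta$.

Up to rank one, $Df(x)$ has the law of $\sqrt2Y$. Gaussian concentration at speed $N^2$ and a net argument give, in probability,
$$\sup_x|\mathcal L_\kappa(Df(x)-\lambda)-\Theta_\kappa|\to0,\qquad\text{where }\Theta_\kappa\downarrow\Theta\text{ as }\kappa\downarrow0. \tag{S-11}$$

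### B. Averaging over a small part of the disorder

Write $f=\sqrt{1-\sigma_0^2}\,\tilde f+\sigma_0\hat f$, with $\tilde f,\hat f$ independent copies of $f$. Let $\tilde G$ and $\tilde Z(U)$ be $G$ and $Z_{\sigma_0}(U)$ computed from the first summand alone. We write $z=(x,\lambda')$ for a point, and set
$$\mathcal D=\Big\{z:\ (x\cdot u,\lambda')\in U,\ \ \sum_i|\sqrt Nx_i|^{40}\le C_1N\Big\},$$
with $C_1$ a large constant. We have $\sqrt NG_k=\sqrt Nf_k-a_k$, where $a_k(z)=\lambda'\sqrt Nx_k-J\,x\cdot u$. On $\mathcal D$, $\sum_k|a_k|^{40}\le CN$.

**Lemma 7.** *Fix $\varepsilon>0$ and put $\tau=e^{-15\varepsilon N}$. Take $\sigma_0$ small enough, then $\delta_0$ and $\sigma$ small enough, and let $U\subset[-1,1]\times(\lambda-\delta_0,\lambda+\delta_0)$. In (c), assume that $|m|$ is bounded away from $1$ on $U$. Then whp:*

*(a) $\mathcal N(U)\le e^{N(\Theta+\varepsilon)}\tilde Z(U)$.*

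*(b) For every $k$, the weight $w_k=\prod_{i<k}\varphi_\tau(\sqrt NG_i)\prod_{i>k}\varphi_\sigma(\sqrt NG_i)$ satisfies*
$$\iint_{\mathcal D^2,\ |x-x'|\le\delta_0}w_k(z)w_k(z')\,dz\,dz'\le e^{N(\varepsilon-\Theta)}\tilde Z(U).$$

*(c) The integral of $\prod_i\varphi_\tau(\sqrt NG_i)$ over the points of $\mathcal D$ where the least singular value of $DG$ is at most $\tau^{1/3}$ does not exceed $\tau^{1/3}e^{\varepsilon N}\tilde Z(U)$.*

*Proof.* We bound expectations given $\tilde f$ and apply Markov's inequality. We may assume that $\tilde f$ satisfies (S-11) and the norm bound of Sec. I. The restriction of $D\hat f(x)$ to $x^\perp$ has independent Gaussian entries of variance $2/N$, and is independent of $\hat f(x)$.

(a) Given $\tilde f$, $G$ is a smooth Gaussian field with non-degenerate marginals. By the Kac-Rice formula [20], its expected number of zeros is the integral of the density of $G(z)$ at $0$ times the conditional mean of $|\det DG(z)|$. The density integrates to $e^{o(N)}\tilde Z(U)$. Since $|\det|\le e^{N\mathcal L_\kappa}$, the conditional mean is at most
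$$\exp N\big(\Theta_\kappa+C(\sigma_0+\delta_0)/\kappa+o(1)\big).$$
Choose $\kappa$ first, and then $\sigma_0,\delta_0$.

(b) Let $s_i\in\{\tau,\sigma\}$ be the width used in row $i\ne k$. The expected product of the two factors of this row is the joint density at $(0,0)$ of $\sqrt NG_i(z)+s_i\zeta$ and $\sqrt NG_i(z')+s_i\zeta'$, with $\zeta,\zeta'$ independent standard normals. We split it into the density of the first variable and the conditional density of the second.

Fix $z$ and the multiplier of $z'$. Write $x'=\sqrt{1-\varrho^2}\,x+w$, with $w\perp x$ and $|w|=\varrho\le\delta_0$. The conditional variances form a diagonal matrix $V$ that depends only on $\varrho$, with $V\ge\max(\tau^2,\sigma_0^2\varrho^2)$. The vector of conditional means is $\sqrt N(Aw+c+O(\varrho^2))$, where $A$ and $c$ do not depend on the direction of $w$. The square matrix $A$ has size $N-1$. Up to bounded rank and an error of norm $O(\sigma_0^2+\delta_0)$, it is $D\tilde f(x)-\lambda$ restricted to $x^\perp$, with row $k$ deleted.

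The range $\varrho\le\tau^2$ contributes at most $\tau^{-N}(C\tau^2)^{N-1}$ to the integral of the conditional densities, which is negligible. For larger $\varrho$, fix a small $\vartheta$ and use $|p+p'|^2\ge(1-\vartheta)|p|^2-|p'|^2/\vartheta$. At a cost $\exp(CN\delta_0^2/(\vartheta\sigma_0^2))$, this removes the term $O(\varrho^2)$ and also allows rescaling $w$ by any factor in $[1-1/N,1]$. The integral over the sphere $|w|=\varrho$ is thus at most this cost times $e^{o(N)}\varrho^{-1}$ times
$$\det(2\pi V/N)^{-1/2}\int_{|w|\le\varrho}e^{-(1-\vartheta)N|V^{-1/2}(Aw+c)|^2/2}\,dw\ \le\ e^{\vartheta N/2}\det\big((1-\vartheta)AA^{\mathsf T}+\vartheta V/\varrho^2\big)^{-1/2}.$$
For the inequality, insert the factor $e^{\vartheta N(1-|w|^2/\varrho^2)/2}\ge1$ and integrate over all $w$. The resulting Gaussian integral is largest at $c=0$.

By (S-11) with $\kappa=\sqrt\vartheta\sigma_0$, the right side is at most
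$$\exp N\big(-\Theta+C\vartheta+C(\sigma_0^2+\delta_0)/\kappa+o(1)\big).$$
Also $\int_{\tau^2}^1d\varrho/\varrho=O(N)$. Choosing $\vartheta,\sigma_0,\delta_0$ in this order, the conditional densities integrate to at most $e^{N(\varepsilon/3-\Theta)}$.

For small $\sigma$, the product of the first densities is at most $e^{\varepsilon N/3}\prod_{i\ne k}\varphi_{\sigma_0}(\sqrt N\tilde G_i(z))$. It remains to restore row $k$. Under the probability measure on $\mathcal D$ defined by this product, the average of $N\tilde f_k^2$ exceeds $\sqrt N$ with probability $O(N^{-2})$, by independence of the rows. Moreover $a_k^2\le CN^{1/20}$. By Jensen's inequality, restoring the row costs a factor $e^{o(N)}$, whp for all $k$.

(c) The column $\partial_\lambda G$ is deterministic and has norm at least $\sqrt{1-(x\cdot u)^2}$. Project the other columns on its orthogonal complement. This gives a square matrix with independent Gaussian entries of variance $2\sigma_0^2/N$ and arbitrary means.

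The least singular value of this matrix is at least $N^{-1/2}$ times the least distance from a column to the span of the others. So it is at most $C\tau^{1/3}$ with probability $O(N^2\tau^{1/3})$, independently of $G(z)$. When $DG$ is bounded, which whp holds everywhere, its least singular value is at least a constant times that of the projected matrix. The first densities are bounded as in (b). ∎

Combining Lemma 7(a) with (S-8), we obtain
$$\Sigma^+(m,\lambda)\le S(r,t,\omega)\qquad\text{for }m^2\le r<1,\ \ 0\le t<1,\ \ 0<\omega<1. \tag{S-12}$$

### C. Sharpening one equation

**Lemma 8.** *Fix $m_0,\delta_0>0$ and let $\tau$ be as above. Let $\mu$ be a probability measure on points $z$ with $x\cdot u\ge m_0$, such that*
$$\mu^{\otimes2}(|x-x'|\le\delta_0)\le\tau^3. \tag{S-13}$$
*Let $|a(z)|\le A$ with $1\le A\le N^{1/20}$, and let $F$ be a centered Gaussian field with covariance $(x\cdot x')^2$. Put*
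$$L_s=\int\varphi_s(F-a)\,d\mu,\qquad Y=\min\{N,\log^+(L_\sigma/L_\tau)\}.$$
*Then $\|Y\|_4\le CA^4$ for large $N$, with $C$ depending only on $m_0,\delta_0$. For fixed $A$, $\lim_{\sigma\to0}\limsup_N\sup_{\mu,a}\|Y\|_2=0$.*

*Proof.* Write $F(x)=(x\cdot u)^2\zeta+F'(x)$, where $\zeta=F(u)$ is independent of $F'$. With $x=mu+x_\perp$,
$$\operatorname{Var}(F'(x)-F'(x'))=2|mx_\perp-m'x_\perp'|^2+|x_\perp^{\otimes2}-x_\perp'^{\otimes2}|^2 .$$
For $m,m'\ge m_0$ this vanishes only at $x=x'$. It depends only on the Gram matrix of $u,x,x'$. By compactness, it is bounded below when $|x-x'|\ge\delta_0$, uniformly in $N$.

Treat $\zeta$ as a complex parameter, and let $\psi(p,\zeta)=\int e^{ip(F-a)}d\mu$. By (S-13),
$$\mathbb E|\psi(p,\zeta)|^2\le e^{2|p\operatorname{Im}\zeta|}\big(e^{-cp^2}+\tau^3\big),\qquad L_s(\zeta)=\frac1{2\pi}\int e^{-s^2p^2/2}\psi(p,\zeta)\,dp .$$
Let $h(\zeta)$ be the entire function obtained by restricting the integral for $L_\tau$ to $|p|\le N^{1/4}$. Minkowski's inequality gives, for real $\zeta$,
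$$\|L_\sigma-L_\tau\|_2\le C(\sigma^2+\sqrt\tau),\qquad\|L_\tau-h\|_2\le e^{-c\sqrt N}. \tag{S-14}$$
Together with the mean value property, it also gives $\mathbb E\sup_{|\zeta|\le12R}|h|\le e^{CR^2}$ for $1\le R\le N^{1/10}$.

Take $CA\le R\le N^{1/10}$. Outside an event of probability $Ce^{-cR^2}$, this supremum is at most $e^{C'R^2}$, and $|F'|\le m_0^2R/2$ on at least half of $\mu$. The latter implies $\int_{-R}^RL_\tau\,d\zeta\ge1/4$. By (S-14), we may then also assume $\max_{[-R,R]}|h|\ge1/(10R)$.

We use Cartan's minimum modulus theorem [21]. Let $g$ be holomorphic with $|g(0)|=1$ and $|g|\le M$ on the disc of radius $2eR'$, and let $0<\vartheta<1/2$. Then $\log|g|\ge-C\log(1/\vartheta)\log M$ on the disc of radius $R'$, outside discs whose radii sum to at most $\vartheta R'$.

Apply it to $h$, centered and normalized at its maximum point on $[-R,R]$, with $R'=2R$ and $\vartheta=e^{-R^2}$. Since $\zeta$ is an independent standard normal, (S-14) gives
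$$\mathbb P\big(L_\tau\le e^{-CR^4}\big)\le Ce^{-cR^2}\qquad\text{for }CA\le R\le N^{1/10}.$$
With $Y\le N$ and $\mathbb EL_\sigma\le1$, this proves the fourth moment bound. With the first estimate of (S-14), it shows that $Y\to0$ in probability in the stated limit, hence in $L^2$. ∎

### D. Sharpening all the equations

**Proposition 9.** *If $m\ne0$, $r$ is stationary and $\max W<0$, then $\Sigma^-(m,\lambda)\ge S(r)$.*

*Proof.* By the symmetry $(x,f)\mapsto(-x,-f)$, assume $m>0$. By (S-3), $S:=S(r)>0$. Fix $0<\varepsilon<\min(1,S/100)$. Choose $\sigma_0$, $\delta_0$ and an arbitrarily small neighborhood $U$ such that Lemma 7 applies, and such that (S-8) gives $\tilde Z(U)\le e^{N(S-\Theta+\varepsilon)}$ whp. We choose $\sigma$ last.

Let $\mu_k$ be the measure on $\mathcal D$ with density $\prod_{i\le k}\varphi_\tau(\sqrt NG_i)\prod_{i>k}\varphi_\sigma(\sqrt NG_i)$, and let $M_k$ be its mass. The law of the model is invariant under rotations fixing $u$. So a sample from the Gibbs measure of $Z_\sigma(U)$, averaged over the disorder, is uniform given $x\cdot u$. It lies in $\mathcal D$ whp if $C_1$ is large. By Proposition 6, $M_0\ge e^{N(S-\Theta-\varepsilon)}$ whp.

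*The total loss.* For an integer $1\le A\le N^{1/20}$, normalize the measure $w_k\,dz$ on $\mathcal D\cap\{|a_k|\le A\}$. This measure is independent of $f_k$. If it is defined and satisfies (S-13), let $Y_{k,A}$ be the variable of Lemma 8 with $F=\sqrt Nf_k$ and $a=a_k$. Otherwise set $Y_{k,A}=0$.

Let $A_k$ be the least positive integer $A$ with $\mu_{k-1}(|a_k|\le A)\ge(1-\varepsilon/4)M_{k-1}$. Under $\mathbb E[\mu_{k-1}/M_{k-1}]$, the coordinates $k,\dots,N$ are exchangeable. Since $\sum_i|a_i|^{40}\le CN$ on $\mathcal D$,
$$\mathbb P(A_k=A)\le C_\varepsilon A^{-40}\frac N{N-k+1}.$$
By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_kY_{k,A_k}\le C_\varepsilon N\sum_AA^{-20}\max_k\|Y_{k,A}\|_2 .$$
By Lemma 8, the last sum tends to zero as $N\to\infty$ and then $\sigma\to0$. In this double limit, $\sum_kY_{k,A_k}\le\varepsilon N/2$ with probability tending to one.

On this event and the preceding ones, we show by induction that $M_k\ge e^{-\varepsilon N}M_0$. Suppose this holds up to $k-1$. Then $w_k\,dz$ gives mass at least $\sigma M_{k-1}/2$ to $\mathcal D\cap\{|a_k|\le A_k\}$. By Lemma 7(b), the left side of (S-13) for the normalized measure is at most $4\sigma^{-2}e^{-N(S-6\varepsilon)}\le\tau^3$. As $Y_{k,A_k}<N$, it follows that
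$$M_k\ge(1-\varepsilon/4)\,e^{-Y_{k,A_k}}M_{k-1}.$$
Multiplying these inequalities closes the induction. Hence $M_N\ge e^{N(S-\Theta-2\varepsilon)}$.

*Exact solutions.* The set where $|G|>\tau^{3/4}$ has negligible $\mu_N$-mass. By Lemma 7(c), so does the set where the least singular value of $DG$ is at most $\tau^{1/3}$. At any other point, $\|DG^{-1}\|^2|G|\le\tau^{1/12}$, while the second derivatives of $G$ are bounded. The contraction principle then gives an exact solution within distance $2\tau^{5/12}$.

Group these points according to the nearest exact solution. The groups have total mass at least $M_N/2$, and each has diameter less than $\delta_0$. By Lemma 7(b) with $k=N$, the sum of their squared masses is at most $\tau^{-2}e^{N(S-2\Theta+2\varepsilon)}$. By the Cauchy-Schwarz inequality, there are at least $\frac14e^{N(S-36\varepsilon)}$ groups.

Each group corresponds to a different equilibrium, with parameters in any fixed neighborhood of the closure of $U$. The number of equilibria does not depend on $\sigma$, so this bound holds whp. Finally, $\varepsilon$ is arbitrary. ∎

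## V. Analysis of the complexity, and comparison with the dynamics

### A. Fixed magnetization: proof of Theorem 1

Item 1 follows from (S-12) at $t=0$ and Lemma 1(a).

The first half of item 2 follows from item 1 and Proposition 9. If $\max W>0$, choose $t\in(0,1)$ with $W(t)>0$. By (S-9), $S(r,t,\omega)<S(r)$ for $\omega$ slightly below $1$. The bound (S-12) applies because $r>m^2$.

For item 3 with $m\ne0$, let $r$ be the minimizer. Lemma 1(d) and (S-3) give $\max W=W(1)=-2\Sigma_{\rm RS}<0$, and item 2 applies.

For $m=0$, it suffices to assume $S(0)=\frac12\log2-\frac14\lambda^2>0$. At $m=r=0$ we have $\eta=1$, $B=0$ and $\ell=\lambda^2$. Then $\max W<0$: this is evident from (3) if $\lambda^2\le1$, and follows from Lemma 1(d) otherwise. The right side of (S-2) has $r$-derivative $1$ at this point. For small $m\ne0$ there is therefore a stationary point $r(m)\downarrow0$ with $\max W<0$. Applying Proposition 9 and letting $m\to0$ gives $\Sigma^-(0,\lambda)\ge S(0)$. With item 1, $\Sigma(0,\lambda)=\Sigma_{\rm RS}(0,\lambda)=S(0)$.

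For item 4, let $\lambda=0$. As an infimum of affine functions of $m^2$ that is finite on $[0,\bar m^2]$, $\Sigma_{\rm RS}$ is continuous there. It is positive at $0$ and negative at $\bar m^2$. So it takes arbitrarily small positive values on intervals.

Where $\Sigma_{\rm RS}>0$, the minimizer satisfies $(1-\eta)^2/4\le B<\log(1+\eta)$, by the definition of $B$ and (S-3). Thus $\eta$ is bounded away from zero. Moreover,
$$W(0)=\log(1+\eta)-\eta+\frac{\eta^2}2-2\Sigma_{\rm RS}.$$
This is positive when $\Sigma_{\rm RS}$ is small enough, and item 2 applies. ∎

For example, at $\lambda=0$, $J=3$ and $m^2=1/15$, the minimizer is $r=1/3$. There $2\Sigma_{\rm RS}=\log\frac32-\frac25>0$ and $W(0)=1/40$.

### B. The most numerous equilibria: proof of Theorem 2

The dependence of $2S(r)$ on $m$ is the term $-m^2(1+r-b)/(1-r^2)$.

If $b\le1$, then $S(0)\le\Sigma_*$, and $S'(0)<0$ for $m\ne0$. So $\Sigma_{\rm RS}(m,\lambda)\le\Sigma_*$, strictly for $m\ne0$. If $\Sigma_*>0$, we showed above that $\Sigma(0,\lambda)=\Sigma_*$.

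If $b>1$, take $r=b-1$. Then $S(r)=\Sigma_*$ for every $m$, so $\Sigma_{\rm RS}\le\Sigma_*$. By (S-2),
$$2S'(r)=\frac{m_*^2-m^2}{1-r^2},\qquad m_*^2=\frac r{1+r}-r(3-r)B_*,\qquad B_*=\frac{(\ell-1)r}{1-r^2}.$$
Here $B_*$ is the value of $B$ at $m_*$, and $\ell=\lambda^2/b\ge1$. In particular, $\Sigma_{\rm RS}<\Sigma_*$ when $m^2\ne m_*^2$.

Suppose $\Sigma_*>0$. Then (S-3) gives $B_*<\log(1+\eta)-\eta/(1+\eta)<1/4$. Since $(1+r)(3-r)\le4$, we get $0<m_*^2<1$. As $\lambda^2\ge b>1$, Lemma 1(d) gives $\max W=-2\Sigma_*<0$. Theorem 1 yields $\Sigma(\pm m_*,\lambda)=\Sigma_*$.

Small caps around $x=\pm u$ have arbitrarily negative volume exponent. By Lemma 7(a), whp they contain no equilibria with multiplier near $\lambda$. Cover the remaining magnetizations by finitely many of the neighborhoods given by item 1 of Theorem 1. This proves the upper bound. The same covering, restricted to magnetizations at distance at least $\varepsilon$ from $\pm m_*$, gives an exponent strictly below $\Sigma_*$. This proves the last assertion. ∎

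### C. The ferromagnetic chaotic phase: proof of Corollary 3

At $\lambda=J$ we have $m_*^2=\max(0,1-J^{-2})$, which is smaller than $m_\infty^2$ for $2/3<J^2<2$. By Sec. V B, $\Sigma_{\rm RS}(m_\infty,\lambda)<\Sigma_*$. By item 3 of Theorem 1, it remains to show that $\Sigma_{\rm RS}(m_\infty,\lambda)>0$.

Put $k(y)=y-1-\log y$, $p=1-J^2/2\in(0,\frac23)$, and $s=1-\ell<p$. Substituting (5) in (2),
$$2S(r)=k(1-p)-k(1-s)+\frac{s\,(s-\frac34p^2)}{\ell(1-r^2)},\qquad\ell(1-r^2)=\frac{4(1-p)(p-s)}\ell .$$
There are three cases.

- If $s\le0$, the last term is at least $(\ell-1)^2/\ell\ge k(\ell)$. So $2S\ge k(1-p)>0$.
- If $s\ge\frac34p^2$, the last term is non-negative, and $k(1-p)>k(1-s)$.
- If $0<s<\frac34p^2$, then $s<p/2$. The last term is at least $-27p^3/128$, while $k(1-p)-k(1-s)\ge(p^2-s^2)/2\ge3p^2/8$.

Thus $S>0$ on $[0,1)$. As $r\to1$ we have $s\to p>\frac34p^2$, so $S\to+\infty$. The infimum is therefore positive. ∎
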